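# EXACT SUBSTITUTES FOR THE SLATER CONDITION IN DISCOUNTED CONSTRAINED MARKOV CONTROL PROCESSES WITH PERTURBED DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted constrained Markov control processes with countable state space, compact action sets and bounded lower semicontinuous costs. The transition law and the initial distribution are perturbed, while the costs and the constraint levels stay fixed. Without a Slater condition, we determine the largest possible limit of the optimal values, and hence exactly when they must converge. For perturbations that create no new transitions or initial states, this limit is the infimum of the cost over the feasible policies whose abnormal multipliers annihilate the discounted constraint excess almost surely. For arbitrary perturbations, either feasibility can be lost, or the largest limit equals the left limit of the value in the discount factor. For finite rational models, convergence is decidable in polynomial time in both cases, but the problem is coNP-complete when the set of possible new transitions is part of the input.

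**Running title.** Exact substitutes for the Slater condition.

**Key words and phrases.** Constrained Markov control processes, discounted cost, constraint qualifications, facial reduction.

**AMS subject classification.** 90C40, 90C31, 93E20.

## 1 Introduction

Alvarez-Mena and Hernández-Lerma [5] proved that the optimal values of discounted constrained Markov control processes (CCPs) converge if their data converge and the limit problem satisfies the Slater condition. When the constraint levels may move, that hypothesis cannot be weakened, since a problem with no Slater point becomes infeasible once its levels are lowered. However, the levels do not move in either example of [5]. In applications, too, costs and levels are usually chosen by the modeller, and it is the *dynamics* (the transition law and the initial distribution) that is estimated or truncated. The Slater condition also excludes every equality constraint, and every constraint that forbids an event. We therefore ask: *if only the dynamics is perturbed, what is the exact condition for convergence of the values, and how large can their limit be when it fails?*

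We answer this for the bounded cost model of [5]. A failure of the Slater condition is certified by a combination of the constraints that is tight in expectation. Roughly speaking, such a combination is harmless under perturbations that create no new transitions exactly when it is tight *along almost every path* (Theorem 3.4). Under arbitrary perturbations it must be tight *at every stage*. In that case, provided feasibility cannot be lost, no perturbation is asymptotically worse than lowering the discount factor (Theorem 3.5). In both theorems one sequence of perturbations is the worst for all objective functions at once.

Convergence theorems for CCPs under Slater-type conditions appear in [1, 2, 4, 5, 13], among others. For finite models with known costs and estimated transitions, the bounds in [15] either use a positive Slater constant or relax the constraints. The closest work without a Slater point is that of Altman and Gaitsgory [3], on finite CCPs whose values jump under perturbation, and its counterpart [6] for one-parameter families of linear programs. Robinson [12] characterized the linear programs that are stable under perturbations of all their data. Sekiguchi and Waki [14] gave sufficient conditions for continuity of the value of a singular semidefinite program, in terms of the minimal faces and ranks of the perturbed programs. Our conditions are necessary and sufficient for whole classes of perturbations, and they allow infinitely many states and actions. We know of no earlier result of this kind, even for finite CCPs.

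The proofs borrow two ideas. The successive deletion of actions adapts the facial reduction of Borwein and Wolkowicz [7], although here it may also remove feasible policies. Sending the uncertain mass to a worst state is standard in robust dynamic programming [10, 16].

Section 2 contains an elementary result on systems of inequalities. The main theorems are stated in section 3 and proved in section 5, using the preliminaries of section 4. Section 6 treats finite models, including empirical approximations and computational complexity.

## 2 General systems of inequalities

Inequalities between vectors are componentwise. For a nonempty set $S\subset\mathbb R^q$, the cone of *abnormal multipliers* is

$$N(S):=\{\lambda\in\mathbb R^q_+ \mid \lambda\cdot s\ge0\ \ \forall s\in S\}.$$

If $S$ contains a vector with all coordinates negative, then $N(S)=\{0\}$. We shall use a weaker hypothesis.

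**Assumption 2.1** $L$ is a linear subspace of $\mathbb R^q$ such that $N(S)\subset L$ and $S\subset L^\perp$.

Write $\lambda^\perp$ for the orthogonal projection of $\lambda$ on $L^\perp$.

**Theorem 2.2** *Under Assumption 2.1 there are $s_1,\dots,s_r\in S$ and $\eta>0$ with the following properties.*

*(a) $\min_{1\le j\le r}\lambda\cdot s_j\le-\eta|\lambda^\perp|$ for all $\lambda\ge0$.*

*(b) $\sum_j t_js_j\le0$ for some strictly positive $t_1,\dots,t_r$ with sum 1.*

*(c) Let $s_0\le0$, and let $s_j^n\in L^\perp$ converge to $s_j$ for $j=0,\dots,r$. Then for each $\theta\in(0,1)$ and all large $n$,*

$$\min_{1\le j\le r}\lambda\cdot[(1-\theta)s_0^n+\theta s_j^n]\le0\qquad\forall\lambda\ge0. \tag{2.1}$$

**Proof.** (a) The cone $\{\lambda^\perp\mid\lambda\ge0\}$ is finitely generated, so its unit vectors form a compact set. If $\lambda^\perp$ is one of them, then $\lambda\notin L$, and so $\lambda\notin N(S)$. Thus $\lambda^\perp\cdot s=\lambda\cdot s<0$ for some $s\in S$. A finite subcover and homogeneity give (a). If the cone is $\{0\}$, any $s_1\in S$ will do.

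(b) If (b) fails, then $-\sum_js_j$ is outside the closed cone generated by $s_1,\dots,s_r$ and $\mathbb R^q_+$. Separation gives $\lambda\ge0$ with $\lambda\cdot s_j\ge0$ for all $j$ and $\sum_j\lambda\cdot s_j>0$. By (a), $\lambda\in L$. Hence every $\lambda\cdot s_j$ is zero, a contradiction.

(c) Let $\epsilon_n:=\max_{0\le j\le r}|s_j^n-s_j|$. As $s_j^n-s_j\in L^\perp$, the minimum in (2.1) is at most $(\epsilon_n-\theta\eta)|\lambda^\perp|$. ∎

## 3 Convergence of values without the Slater condition

**The control model.** The state space $X$ is countable. Each action set $A(x)$ is a nonempty compact subset of a metric space, and $\mathbb K:=\{(x,a)\mid x\in X,\ a\in A(x)\}$. We fix a discount factor $\alpha\in(0,1)$, bounded lower semicontinuous (l.s.c.) costs $c^0,\dots,c^q$ on $\mathbb K$, and levels $k^1,\dots,k^q$. Without loss of generality $0\le c^0\le1$. Put

$$d:=(c^1-k^1,\dots,c^q-k^q),\qquad Z:=(1-\alpha)\sum_{t=0}^\infty\alpha^td(x_t,a_t).$$

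Thus $Z$ is the discounted constraint excess along a path, and the constraints require its expectation to be nonpositive.

A *dynamics* $D=(Q,\gamma)$ consists of a probability measure (p.m.) $\gamma$ on $X$ and a transition law $Q$ such that each $Q(y|x,\cdot)$ is continuous on $A(x)$. The p.m.'s $\gamma$ and $Q(\cdot|x,a)$ are the *rows* of $D$. For a measure $p$ on $X$ we write $pu:=\sum_yp(y)u(y)$, and $Qu(x,a)$ has the corresponding meaning. The Dirac measure at $z$ is $\delta_z$.

Let $\Phi$ be the set of randomized stationary policies, with the topology of weak convergence at each state. Nothing is lost by using only these policies [5, Corollary 3.7]. A policy $\varphi\in\Phi$ determines the law $P_D^\varphi$ of the process and the occupation measure

$$\mu_D^\varphi:=(1-\alpha)\sum_{t\ge0}\alpha^tP_D^\varphi\big((x_t,a_t)\in\cdot\,\big).$$

The occupation measures form the set $\mathcal O(D)$ of p.m.'s $\mu$ on $\mathbb K$ whose marginal $\hat\mu$ on $X$ satisfies

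$$\hat\mu(y)=(1-\alpha)\gamma(y)+\alpha\int Q(y|x,a)\,\mu(d(x,a))\qquad\forall y\in X. \tag{3.1}$$

Writing $\langle\mu,g\rangle:=\int g\,d\mu$, the feasible set and the value are

$$\mathcal F(D):=\{\mu\in\mathcal O(D)\mid\langle\mu,d\rangle\le0\},\qquad v(D):=\inf_{\mu\in\mathcal F(D)}\langle\mu,c^0\rangle,$$

where $\inf\emptyset=+\infty$. We call $D$ *consistent* if $\mathcal F(D)\ne\emptyset$.

**Assumption 3.1** From now on $D=(Q,\gamma)$ is a fixed consistent dynamics.

We drop the subscript $D$, denote expectation by $E^\varphi$, and put $v:=v(D)$ and $V^0(\varphi):=\langle\mu^\varphi,c^0\rangle$. For a closed set $B\subset\mathbb K$, let $\mathcal O_B$ and $\mathcal F_B$ consist of the measures in $\mathcal O(D)$ and $\mathcal F(D)$, respectively, that are concentrated on $B$. Let $v_B:=\inf_{\mu\in\mathcal F_B}\langle\mu,c^0\rangle$.

**Definition 3.2** Dynamics $D_n=(Q_n,\gamma_n)$ form an *approximating sequence* if, for all $x,y\in X$, we have $\gamma_n(y)\to\gamma(y)$ and $Q_n(y|x,\cdot)\to Q(y|x,\cdot)$ uniformly on $A(x)$. The sequence is *absolutely continuous* (a.c.) if every row of every $D_n$ is absolutely continuous with respect to the corresponding row of $D$.

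This is the convergence used in [5, Assumption 3.1]. Conditioning the rows on finite sets increasing to $X$, as in the state truncation of [5, Example 6.4], gives an a.c. sequence.

**Regular policies.** Write $\psi\ll\varphi$ if $\psi(\cdot|x)\ll\varphi(\cdot|x)$ for all $x$. For finite action sets this says that $\psi$ uses only actions that $\varphi$ uses. Let

$$S(\varphi):=\{E^\psi Z\mid\psi\ll\varphi\},\qquad N(\varphi):=N(S(\varphi)).$$

If $\varphi$ is feasible and $\lambda\in N(\varphi)$, then $E^\varphi(\lambda\cdot Z)=0$. Our two conditions strengthen this identity.

**Definition 3.3** A feasible policy $\varphi\in\Phi$ is

(a) *pathwise regular* if $\lambda\cdot Z=0$ $P^\varphi$-a.s. for every $\lambda\in N(\varphi)$;

(b) *stagewise regular* if $\lambda\cdot d(x_t,a_t)=0$ $P^\varphi$-a.s. for every $\lambda\in N(\varphi)$ and $t\ge0$.

The infima of $V^0$ over these two classes are denoted by $v_{\rm path}$ and $v_{\rm stage}$.

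Clearly $v\le v_{\rm path}\le v_{\rm stage}$. A strictly feasible policy has $N(\varphi)=\{0\}$ and is regular in both senses. Mixing its occupation measure with an optimal one shows that the three values coincide under the Slater condition.

**Theorem 3.4** *(a) Every a.c. approximating sequence satisfies*

$$v\le\liminf_n v(D_n)\le\limsup_n v(D_n)\le v_{\rm path}.$$

*(b) There is an a.c. approximating sequence, not depending on $c^0$, along which $v(D_n)\to v_{\rm path}$.*

*(c) There is a closed, possibly empty set $B\subset\mathbb K$, not depending on $c^0$, such that $v_{\rm path}=v_B$.*

*In particular, $v(D_n)\to v$ along every a.c. approximating sequence if and only if $v_{\rm path}=v$.*

**Arbitrary perturbations.** We call $D$ *persistently consistent* if every approximating sequence is consistent for all large $n$. Let $v(\beta,\sigma)$ be the value of the problem with transition law $Q$, initial distribution $\sigma$ and discount factor $\beta$. Its levels are still $k^i$, and its costs are normalized by $1-\beta$. By (3.1),

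$$v(\beta,\sigma)=v(D_{\epsilon,\sigma}),\quad\text{where}\quad\beta=(1-\epsilon)\alpha,\quad D_{\epsilon,\sigma}:=\big((1-\epsilon)Q+\epsilon\sigma,\ \sigma\big). \tag{3.2}$$

Lowering the discount factor is thus a very special perturbation of the dynamics. The next theorem shows that it is a worst one.

**Theorem 3.5** *Suppose that $D$ is persistently consistent. Then every approximating sequence satisfies*

$$v\le\liminf_nv(D_n)\le\limsup_nv(D_n)\le v_{\rm stage}=\lim_{\beta\uparrow\alpha}v(\beta,\gamma)<\infty. \tag{3.3}$$

*Consequently, $v(D_n)\to v$ along every approximating sequence if and only if $D$ is persistently consistent and $v(\cdot,\gamma)$ is left-continuous at $\alpha$.*

Persistent consistency can be tested on one family of truncations. Fix finite sets $X_m\uparrow X$ and put

$$Q_m^-(y|x,a):=\big(Q(y|x,a)-\tfrac1m\big)^+I_{X_m}(x)I_{X_m}(y),\qquad\gamma_m^-(y):=\big(\gamma(y)-\tfrac1m\big)^+I_{X_m}(y).$$

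Let $D^{m,z}$ be the dynamics obtained by placing the missing mass of every row at the state $z$.

**Proposition 3.6** *$D$ is persistently consistent if and only if there is an $m$ such that $D^{m,z}$ is consistent for all $z\in X$.*

**Corollary 3.7** *Consider the class of a.c. approximating sequences and put $\bar v:=v_{\rm path}$. Alternatively, if $D$ is persistently consistent, consider all approximating sequences and put $\bar v:=v_{\rm stage}$.*

*(a) If $\bar v=v$, then along every sequence in the class, all accumulation points of optimal policies are optimal for $D$.*

*(b) If $v<\bar v<\infty$, then along some sequence in the class, optimal policies exist for all large $n$ but none of their accumulation points is optimal for $D$.*

**Example 3.8** The three values can be distinct and finite. Let $\alpha=1/2$, $q=1$ and $X=\{x^*,y_0,y_1,y_2\}$, with $\gamma=\delta_{x^*}$. Each $y_i$ is absorbing, with $d=-i$ and $c^0=0$. There are three actions at $x^*$.

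| action | $c^0$ | $d$ | next state | $Z$ |
|---|---|---|---|---|
| 1 | $0$ | $1$ | $y_0$ or $y_2$, equally likely | $\pm1/2$ |
| 2 | $1/2$ | $1$ | $y_1$ | $0$ |
| 3 | $1$ | $0$ | $y_0$ | $0$ |

Every policy has $E^\varphi Z=0$, so $N(\varphi)=\mathbb R_+$. Pathwise regularity excludes action 1, and stagewise regularity also excludes action 2. Hence $v=0$, $v_{\rm path}=1/4$ and $v_{\rm stage}=1/2$. Action 3 is feasible under every dynamics, so $D$ is persistently consistent.

**Example 3.9** Take the queue of [5, Example 3.13], with service rates $a_0<\dots<a_N$, and add the option of rejecting the arrivals in a slot. Start with at most $\bar x$ customers. Require that the queue never exceed $\bar x$, and that the discounted mean service rate equal a given $b\in(a_0,a_N)$. Then $d=(I_{\{x>\bar x\}},\,a-b,\,b-a)$, and no feasible policy satisfies any constraint strictly.

Let $\varphi^*$ always reject, and draw the service rate from a fixed distribution with full support and mean $b$. Let $\mu^\varphi$ be a strict convex combination of $\mu^{\varphi^*}$ and an optimal measure. Then $S(\varphi)$ contains $(0,a-b,b-a)$ for $a=a_0$ and $a=a_N$; see (4.2) below. Thus each $\lambda\in N(\varphi)$ has equal second and third coordinates, and $\varphi$ is stagewise regular. It follows that $v_{\rm stage}=v$, so the values converge along every a.c. approximating sequence. On the other hand, any initial mass above $\bar x$ destroys feasibility. Hence (3.3) can fail without persistent consistency.

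## 4 Technical preliminaries

We quote the following from [5, Proposition 4.2, (4.9) and Theorem 4.9(a)].

**Lemma 4.1** *(a) Let $D'$ be any dynamics and $\mu\in\mathcal O(D')$. If $\varphi\in\Phi$ satisfies $\mu(\{x\}\times\cdot)=\hat\mu(x)\varphi(\cdot|x)$ for all $x$, then $\mu=\mu_{D'}^\varphi$.*

*(b) $\Phi$ is compact and metrizable. If $\varphi_n\to\varphi$ and $D_n$ converges to a dynamics $D'$ as in Definition 3.2, then $\mu_{D_n}^{\varphi_n}\to\mu_{D'}^\varphi$ weakly.*

In particular, each $\mathcal O(D')$ is convex and weakly compact, and every consistent problem has an optimal policy. For an approximating sequence and a fixed $\psi$, Scheffé's theorem applied to the marginals gives

$$\mu_{D_n}^\psi\to\mu^\psi\quad\text{in total variation}. \tag{4.1}$$

We also have

$$\{\mu^\psi\mid\psi\ll\varphi\}=\{\nu\in\mathcal O(D)\mid\nu\ll\mu^\varphi\}. \tag{4.2}$$

Indeed, if $\psi\ll\varphi$, then $P^\psi\ll P^\varphi$ on every finite horizon. Conversely, given $\nu$, define $\psi$ by disintegration where $\hat\nu(x)>0$, let it equal $\varphi$ elsewhere, and use Lemma 4.1(a).

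For bounded $u$ and $g$, any $D'=(Q',\gamma')$ and any $\mu\in\mathcal O(D')$, equation (3.1) gives

$$(1-\alpha)\langle\mu,g\rangle=(1-\alpha)\gamma'u+\big\langle\mu,\ (1-\alpha)g+\alpha Q'u-u\big\rangle. \tag{4.3}$$

For a closed set $B\subset\mathbb K$ with sections $B(x)$, let $X_B:=\{x\mid B(x)\ne\emptyset\}$. Call $B$ *invariant* if $Q(X_B|x,a)=1$ on $B$. If $B$ is invariant and $g$ is bounded and l.s.c., the contraction principle gives a unique bounded solution of

$$u(x)=\min_{a\in B(x)}\big[(1-\alpha)g(x,a)+\alpha Qu(x,a)\big],\qquad x\in X_B. \tag{4.4}$$

The minimum is attained, because $Qu(x,\cdot)$ is continuous by Scheffé's theorem. We put $u=0$ off $X_B$ and call $u$ the *optimal cost function* of $g$ on $B$. If $\gamma(X_B)=1$, then (4.3) shows that $\gamma u=\min_{\mu\in\mathcal O_B}\langle\mu,g\rangle$.

The same holds for any dynamics $D'$, with $B=\mathbb K$. Let $u'_\lambda$ be the optimal cost function of $c^0+\lambda\cdot d$ on $\mathbb K$ under $Q'$. For $\lambda\ge0$, the Lagrangian is affine in each variable and l.s.c. on the compact convex set $\mathcal O(D')$. The minimax theorem [8] therefore yields

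$$v(D')=\sup_{\lambda\ge0}\ \min_{\mu\in\mathcal O(D')}\langle\mu,c^0+\lambda\cdot d\rangle=\sup_{\lambda\ge0}\gamma'u'_\lambda, \tag{4.5}$$

also when $v(D')=+\infty$.

**Lemma 4.2** *Let $\lambda\ge0$ and $\eta\ge0$. Suppose that $p''u'_\lambda\ge p'u'_\lambda-\eta$ for all corresponding rows $p'$ and $p''$ of two dynamics $D'$ and $D''$. Then $v(D'')\ge\gamma'u'_\lambda-\eta/(1-\alpha)$.*

**Proof.** Apply (4.3) to $D''$, with $g=c^0+\lambda\cdot d$ and $u=u'_\lambda$. The last integrand is at least $-\alpha\eta$. Hence $\langle\mu,g\rangle\ge\gamma'u'_\lambda-\eta-\alpha\eta/(1-\alpha)$ on $\mathcal O(D'')$. Now use (4.5). ∎

**Lemma 4.3** *Let $\{D_n\}$ be an approximating sequence, and suppose that all measures in all the $\mathcal F(D_n)$ are concentrated on a closed set $B$. Then $\liminf_nv(D_n)\ge v_B$. Moreover, if $\varphi_i$ is optimal for $D_{n_i}$, with $n_i\to\infty$ and $\varphi_i\to\varphi$, then $\mu^\varphi\in\mathcal F_B$ and $V^0(\varphi)\le\liminf_iv(D_{n_i})$.*

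**Proof.** The second statement follows from Lemma 4.1(b) and the portmanteau theorem, since $B$ is closed and the costs are bounded and l.s.c. The first follows from the second by compactness of $\Phi$. ∎

**Lemma 4.4** *Every closed set $C\subset\mathbb K$ contains a closed invariant set $C^\circ$ with the following property. Let $D'=(Q',\gamma')$ satisfy $Q(\cdot|x,a)\ll Q'(\cdot|x,a)$ on $\mathbb K$, and let $\mu\in\mathcal O(D')$ be concentrated on $C$. Then $\mu(C^\circ)=1$ and $\gamma'(X_{C^\circ})=1$.*

**Proof.** Call $Y\subset X$ viable if each $x\in Y$ has an action $a\in C(x)$ with $Q(Y|x,a)=1$. The union $Y^*$ of all viable sets is viable. The set

$$C^\circ:=\{(x,a)\in C\mid x\in Y^*,\ Q(y|x,a)=0\ \ \forall y\notin Y^*\}$$

is closed and invariant, with $X_{C^\circ}=Y^*$. Given $\mu$, let $Y:=\{x\mid\hat\mu(x)>0\}$. By (3.1), $\gamma'(Y)=1$ and $Q'(Y|\cdot)=1$ $\mu$-a.e. Hence $Q(Y|\cdot)=1$ $\mu$-a.e. Thus $Y$ is viable, so $Y\subset Y^*$, and both assertions follow. ∎

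**Lemma 4.5** *Let $B$ be closed and invariant with $\gamma(X_B)=1$, and put $S_B:=\{\langle\mu,d\rangle\mid\mu\in\mathcal O_B\}$. Suppose that a subspace $L$ contains $N(S_B)$.*

*(a) If $Z\in L^\perp$ $P^\varphi$-a.s. whenever $\mu^\varphi\in\mathcal O_B$, then $v_{\rm path}\le v_B<\infty$.*

*(b) If $d\in L^\perp$ on $B$, then $v_{\rm stage}\le v_B<\infty$.*

**Proof.** In both cases $S_B$ satisfies Assumption 2.1. Write the vectors in Theorem 2.2 as $s_j=\langle\nu_j,d\rangle$ with $\nu_j\in\mathcal O_B$. By Theorem 2.2(b), $\nu:=\sum_jt_j\nu_j$ is in $\mathcal F_B$.

Given $\mu\in\mathcal F_B$ and $\theta\in(0,1)$, choose $\varphi$ with $\mu^\varphi=(1-\theta)\mu+\theta\nu\in\mathcal F_B$. Since $t_j>0$, (4.2) gives $s_j\in S(\varphi)$ for all $j$. By Theorem 2.2(a), $N(\varphi)\subset L$. Hence $\varphi$ is pathwise regular in case (a) and stagewise regular in case (b). Finally, $V^0(\varphi)\to\langle\mu,c^0\rangle$ as $\theta\downarrow0$. ∎

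## 5 Proof of the main results

Lemma 4.3 with $B=\mathbb K$ gives $v\le\liminf_nv(D_n)$ for every approximating sequence. We next prove the two upper bounds.

**Lemma 5.1** *If $\varphi$ is pathwise regular and $\{D_n\}$ is an a.c. approximating sequence, then $\limsup_nv(D_n)\le V^0(\varphi)$.*

**Proof.** Let $L$ be the span of $N(\varphi)$. Let $\psi\ll\varphi$, and let $D'$ be $D$ or one of the $D_n$. We claim that

$$\langle\mu_{D'}^\psi,d\rangle\in L^\perp. \tag{5.1}$$

Let $Z_T$ be the sum of the first $T$ terms of $Z$. For $\lambda\in N(\varphi)$, regularity gives

$$|\lambda\cdot Z_T|\le\alpha^T\sup|\lambda\cdot d|\qquad P^\varphi\text{-a.s.}$$

On a finite horizon $P_{D'}^\psi\ll P^\varphi$, so the same bound holds $P_{D'}^\psi$-a.s. Letting $T\to\infty$ proves (5.1).

Thus $S(\varphi)$ satisfies Assumption 2.1. Write the vectors in Theorem 2.2 as $s_j=E^{\psi_j}Z$ with $\psi_j\ll\varphi$. Put $\psi_0:=\varphi$ and $s_0:=E^\varphi Z$. By (4.1) and (5.1), Theorem 2.2(c) applies to $s_j^n:=\langle\mu_{D_n}^{\psi_j},d\rangle$.

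Fix $\theta\in(0,1)$ and let $n$ be so large that (2.1) holds. For each $\lambda\ge0$, one of the measures $\nu=(1-\theta)\mu_{D_n}^\varphi+\theta\mu_{D_n}^{\psi_j}\in\mathcal O(D_n)$ has $\langle\nu,\lambda\cdot d\rangle\le0$. By (4.5),

$$v(D_n)\le\langle\mu_{D_n}^\varphi,c^0\rangle+\theta.$$

Let $n\to\infty$ and then $\theta\downarrow0$. ∎

Under arbitrary perturbations the process may reach states where regularity says nothing. Persistent consistency will bound the Lagrangian cost from those states, uniformly in the multiplier.

**Lemma 5.2** *If $D$ is persistently consistent and $\varphi$ is stagewise regular, then $\limsup_nv(D_n)\le V^0(\varphi)$ for every approximating sequence.*

**Proof.** *Step 1.* There are $\kappa\in(0,1)$ and $n_0$ such that $(Q_n,(1-\kappa)\gamma_n+\kappa\delta_z)$ is consistent for all $n\ge n_0$ and $z\in X$. Otherwise, counterexamples with $\kappa\to0$ and $n\to\infty$ would form an approximating sequence of inconsistent dynamics.

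Let $n\ge n_0$ and $\lambda\ge0$. Let $u$ be the optimal cost function of $g:=c^0+\lambda\cdot d$ under $Q_n$, and put $M:=\sup u$. A feasible measure has $\langle\mu,g\rangle\le1$, so $(1-\kappa)\gamma_nu+\kappa u(z)\le1$ for all $z$. Therefore

$$\gamma_nu\ge0\quad\Longrightarrow\quad M\le1/\kappa. \tag{5.2}$$

*Step 2.* Put $\underline Q_n:=\min(Q_n,Q)$ and $\underline\gamma_n:=\min(\gamma_n,\gamma)$, entry by entry. Let $\underline\mu_n^\psi$ be the occupation measure of $\psi$ for this substochastic pair. It satisfies (3.1) with $(\underline Q_n,\underline\gamma_n)$, and $\underline\mu_n^\psi\le\mu^\psi$. The weight of each finite sequence of states converges to its $P^\psi$-probability. By Fatou's lemma $\underline\mu_n^\psi(\mathbb K)\to1$, so $\underline\mu_n^\psi\to\mu^\psi$ in total variation.

The function $h:=u-M$ is nonpositive. Hence, by the optimality equation,

$$h\le(1-\alpha)(g-M)+\alpha Q_nh\le(1-\alpha)(g-M)+\alpha\underline Q_nh\qquad\text{on }\mathbb K.$$

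Let $\nu$ be a convex combination of measures $\underline\mu_n^\psi$. Integrating with respect to $\nu$ gives $\underline\gamma_nh\le\langle\nu,g-M\rangle$. Since $\gamma_nh\le\underline\gamma_nh$, we obtain

$$\gamma_nu\le\langle\nu,g\rangle+M\,(1-\nu(\mathbb K)). \tag{5.3}$$

*Step 3.* As $\varphi$ is also pathwise regular, we may take $L$ and $\psi_0=\varphi,\psi_1,\dots,\psi_r$ as in the proof of Lemma 5.1. Stagewise regularity says that $d\in L^\perp$ $\mu^\varphi$-a.e. Since $\underline\mu_n^{\psi_j}\le\mu^{\psi_j}\ll\mu^\varphi$, the vectors $s_j^n:=\langle\underline\mu_n^{\psi_j},d\rangle$ lie in $L^\perp$. By Step 2 they converge to $s_j$.

Fix $\theta\in(0,1)$ and let $n\ge n_0$ be so large that (2.1) holds. For each $\lambda\ge0$, one of the measures $\nu=(1-\theta)\underline\mu_n^\varphi+\theta\underline\mu_n^{\psi_j}$ has $\langle\nu,g\rangle\le V^0(\varphi)+\theta$. If $\gamma_nu\ge0$, then (5.2) and (5.3) give

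$$\gamma_nu\le V^0(\varphi)+\theta+\kappa^{-1}\max_{0\le j\le r}\big(1-\underline\mu_n^{\psi_j}(\mathbb K)\big).$$

If $\gamma_nu<0$, this inequality is trivial. Its right side does not depend on $\lambda$, so by (4.5) it bounds $v(D_n)$. Let $n\to\infty$ and then $\theta\downarrow0$. ∎

**The reduction scheme.** To show that the bounds are attained we delete actions in rounds. Start with $B_0:=\mathbb K$ and $L_0:=\{0\}$. Round $j$ begins with a subspace $L_{j-1}$ and a closed invariant set $B_{j-1}$ such that $\gamma(X_{B_{j-1}})=1$. If $N(S_{B_{j-1}})\subset L_{j-1}$, the scheme *terminates*. Otherwise choose

$$\lambda_j\in N(S_{B_{j-1}})\setminus L_{j-1},\qquad L_j:=L_{j-1}+\mathbb R\lambda_j.$$

Let $u_j$ be the optimal cost function of $\lambda_j\cdot d$ on $B_{j-1}$, and put

$$\Delta_j:=(1-\alpha)\lambda_j\cdot d+\alpha Qu_j-u_j.$$

Then $\Delta_j$ is l.s.c., it is nonnegative on $B_{j-1}$, and $\gamma u_j\ge0$. By (4.3), for any dynamics $D'$ and any $\mu\in\mathcal F(D')$,

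$$0\ge(1-\alpha)\gamma'u_j+\langle\mu,\Delta_j\rangle+\alpha\langle\mu,(Q'-Q)u_j\rangle. \tag{5.4}$$

The two proofs below define $B_j\subset B_{j-1}$ differently. Since $\dim L_j=j$, at most $q$ multipliers are chosen.

**Proof of Theorem 3.4.** Part (a) follows from Lemmas 4.3 and 5.1. We prove (b) and (c) together.

*Step 1: the set $B$.* In round $j$ put

$$C_j:=\{(x,a)\in B_{j-1}\mid\Delta_j(x,a)=0\text{ and }u_j\text{ is constant on }\operatorname{supp}Q(\cdot|x,a)\}.$$

This set is closed, since the last condition says that $Q(y|x,a)Q(z|x,a)=0$ whenever $u_j(y)\ne u_j(z)$. Let $B_j:=C_j^\circ$. If $u_j=0$ on $\operatorname{supp}\gamma$ and $\gamma(X_{B_j})=1$, go to the next round. Otherwise stop, and say that the scheme *fails* in round $j$.

Let $m$ be the number of multipliers chosen. Put $B:=B_m$ if the scheme terminates, and $B:=\emptyset$ if it fails. We claim that

$$v_{\rm path}\le v_B. \tag{5.5}$$

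This is trivial after a failure. After termination, let $\mu^\varphi\in\mathcal O_B$ and $j\le m$. Since $B\subset C_j$, we have $P^\varphi$-a.s.

$$(1-\alpha)\lambda_j\cdot d(x_t,a_t)=u_j(x_t)-\alpha u_j(x_{t+1})\qquad\forall t\ge0.$$

Multiplying by $\alpha^t$ and summing gives $\lambda_j\cdot Z=u_j(x_0)=0$. Lemma 4.5(a), with $L=L_m$, now gives (5.5).

*Step 2: adverse dynamics.* Call a dynamics $D'$ *adverse* if, for all corresponding rows $p$ of $D$ and $p'$ of $D'$,

(i) $p'$ and $p$ have the same support;

(ii) $p'u_j>pu_j$ for the first $j\le m$, if there is one, such that $u_j$ is not constant on $\operatorname{supp}p$.

We claim that every $\mu\in\mathcal F(D')$ is then concentrated on $B$. In particular, $D'$ is inconsistent if the scheme fails.

Let $\mu\in\mathcal F(D')$ and $1\le j\le m$, and suppose inductively that $\mu(B_{j-1})=1$. Let $p$ be $\gamma$ or a row $Q(\cdot|x,a)$ with $(x,a)\in B_{j-1}$. The functions $u_1,\dots,u_{j-1}$ are constant on $\operatorname{supp}p$. Hence $p'u_j\ge pu_j$, with equality only if $u_j$ is also constant there.

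All three terms in (5.4) are therefore nonnegative, and so they vanish. The first gives $\gamma'u_j=\gamma u_j=0$, whence $u_j=0$ on $\operatorname{supp}\gamma$. The other two give $\mu(C_j)=1$. By Lemma 4.4 and (i), $\mu(B_j)=1$ and $\gamma(X_{B_j})=1$. Thus round $j$ does not fail, and the claim follows by induction.

*Step 3: an adverse sequence.* Let $\chi(y,z)$ be the sign of the first nonzero entry of $(u_j(y)-u_j(z))_{j\le m}$, or $0$ if there is none. For $\epsilon\in(0,1)$, replace each row $p$ of $D$ by

$$p^\epsilon(y):=p(y)\Big[1+\epsilon\sum_z\chi(y,z)p(z)\Big].$$

In words, with probability $\epsilon$ two independent states are drawn from $p$, and the lexicographically worse one is kept.

Since $\chi$ is antisymmetric, $p^\epsilon$ is a p.m. Moreover $|p^\epsilon-p|\le\epsilon p$, and the new transition law is continuous in the action because $\chi$ is bounded. For the index $j$ in (ii), symmetrization gives

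$$p^\epsilon u_j-pu_j=\frac\epsilon2\sum_{y,z}p(y)p(z)\,|u_j(y)-u_j(z)|>0.$$

Taking $\epsilon=1/(n+1)$ thus gives an a.c. approximating sequence of adverse dynamics $D_n$. By (5.5), Step 2, Lemma 4.3 and part (a),

$$v_{\rm path}\le v_B\le\liminf_nv(D_n)\le\limsup_nv(D_n)\le v_{\rm path}.$$

Neither $B$ nor $\{D_n\}$ involves $c^0$. ∎

**Proof of Theorem 3.5.** By Lemmas 4.3 and 5.2, only the equality and the finiteness in (3.3) remain to be proved. Persistent consistency gives a $\rho\in(0,1)$ such that $D_{\epsilon,\sigma}$ is consistent whenever $\epsilon<\rho$ and $\sum_y|\sigma(y)-\gamma(y)|<\rho$.

We run the reduction scheme so as to maintain the following properties, which hold trivially for $j=0$.

(I) $\gamma(X_{B_j})=1$, and $d\in L_j^\perp$ on $B_j$.

(II) If $\epsilon\in(0,1)$ and $\sigma(X_{B_j})=1$, then every $\mu\in\mathcal F(D_{\epsilon,\sigma})$ is concentrated on $B_j$.

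Suppose that they hold for $j-1$, and that $\lambda_j$ has been chosen. Let $\sigma(X_{B_{j-1}})=1$ and $\mu\in\mathcal F(D_{\epsilon,\sigma})$. With $\beta=(1-\epsilon)\alpha$, inequality (5.4) reads

$$0\ge(1-\beta)\,\sigma u_j+\langle\mu,\Delta_j\rangle-\alpha\epsilon\langle\mu,Qu_j\rangle, \tag{5.6}$$

and $\langle\mu,\Delta_j\rangle\ge0$ by (II).

We first show that $u_j\le0$. Suppose that $u_j(z)>0$ for some $z\in X_{B_{j-1}}$, and take $\sigma=(1-\rho/3)\gamma+(\rho/3)\delta_z$. Then $\sigma u_j>0$. Since $u_j$ is bounded, (5.6) is impossible for small $\epsilon$. This contradicts the consistency of $D_{\epsilon,\sigma}$.

As $\gamma u_j\ge0$, it follows that $\gamma$ is concentrated on $Y_j:=\{x\in X_{B_{j-1}}\mid u_j(x)=0\}$. Put

$$C_j:=\{(x,a)\in B_{j-1}\mid x\in Y_j,\ \Delta_j(x,a)=0\},\qquad B_j:=C_j^\circ.$$

The set $B_j$ is invariant and $X_{B_j}\subset Y_j$. Hence $u_j$, $Qu_j$ and $\Delta_j$ all vanish on $B_j$, and so does $\lambda_j\cdot d$.

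Now let $\sigma(Y_j)=1$ and $\mu\in\mathcal F(D_{\epsilon,\sigma})$. The first term in (5.6) is zero and the other two are nonnegative. Thus $\Delta_j=0$ and $Qu_j=0$ $\mu$-a.e. By (3.1),

$$\hat\mu u_j=(1-\beta)\,\sigma u_j+\beta\langle\mu,Qu_j\rangle=0,$$

so $\mu(C_j)=1$. Lemma 4.4 gives $\mu(B_j)=1$ and $\sigma(X_{B_j})=1$. This proves (II). Taking $\sigma=\gamma$ and $\epsilon<\rho$, so that such a $\mu$ exists, completes the proof of (I).

The scheme therefore terminates with some set $B$. By (I) and Lemma 4.5(b), $v_{\rm stage}\le v_B<\infty$. By (II) and Lemmas 4.3 and 5.2,

$$v_B\le\liminf_{\epsilon\downarrow0}v(D_{\epsilon,\gamma})\le\limsup_{\epsilon\downarrow0}v(D_{\epsilon,\gamma})\le v_{\rm stage}.$$

In view of (3.2), this proves (3.3). The final assertion follows, because convergence to $v<\infty$ along every approximating sequence forces persistent consistency. ∎

**Proof of Proposition 3.6.** For each $x$, the missing mass $1-Q_m^-(X|x,\cdot)$ decreases to zero, uniformly on $A(x)$ by Dini's theorem. Also $\gamma_m^-(X)\to1$. Hence $\{D^{m,z_m}\}$ is an approximating sequence for any choice of the states $z_m$. This proves necessity.

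Conversely, suppose that $D^{m,z}$ is consistent for all $z$, and let $\{D_n\}$ be an approximating sequence. For large $n$ we have $Q_n\ge Q_m^-$ and $\gamma_n\ge\gamma_m^-$. Suppose that such a $D'=D_n$ is inconsistent. By (4.5) there is a $\lambda\ge0$ with $\gamma'u'_\lambda>2$. Choose $z$ with $u'_\lambda(z)\ge\sup u'_\lambda-(1-\alpha)$. Then Lemma 4.2 applies with $D''=D^{m,z}$ and $\eta=1-\alpha$, and gives $v(D^{m,z})>1$. Since $c^0\le1$, this contradicts the consistency of $D^{m,z}$. ∎

**Proof of Corollary 3.7.** Part (a) follows from the two theorems and Lemma 4.3 with $B=\mathbb K$. For (b), use the sequence and the set $B$ constructed in the proof of the relevant theorem. The values converge to $\bar v<\infty$, so optimal policies exist for large $n$. By Lemma 4.3, each accumulation point $\varphi$ has $V^0(\varphi)\ge v_B=\bar v>v$. ∎

## 6 Further remarks

We have not treated the unbounded costs of [5, Assumption 3.3]. In this section we specialize to the case in which $\mathbb K$ is finite, where more can be said.

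**Empirical approximations.** The worst case in Theorem 3.4 is also produced by ordinary sampling. Draw an i.i.d. sequence from each row of $D$, including $\gamma$, independently across rows. Let the rows of $\widehat D_n$ be the empirical distributions of the first $n$ draws.

**Proposition 6.1** *If $\mathbb K$ is finite, then $\limsup_nv(\widehat D_n)=v_{\rm path}$ a.s. If $v_{\rm path}=v$, then $v(\widehat D_n)\to v$ a.s. Otherwise $v(\widehat D_n)$ does not converge to $v$ even in probability.*

**Proof.** Almost surely, $\{\widehat D_n\}$ is an a.c. approximating sequence, so Theorem 3.4(a) applies. Let $l$ be the number of rows for which condition (ii) in the definition of adverse dynamics is not vacuous. By the central limit theorem and independence, the probability that $\widehat D_n$ is adverse tends to $2^{-l}$. Thus $\widehat D_n$ is adverse infinitely often with positive probability, and hence a.s. by the Hewitt–Savage zero-one law.

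Along the adverse indices the values converge a.s. to $v_{\rm path}$, by the last display in the proof of Theorem 3.4. This proves the first assertion. It also gives $\liminf_n\Pr(v(\widehat D_n)>t)\ge2^{-l}$ for every $t<v_{\rm path}$, which proves the last. ∎

**Prescribed transitions.** A *pattern* assigns to each row $p$ of $D$ a set of states $T(p)\supset\operatorname{supp}p$. Here rows are distinguished by their indices. We call $D$ *stable for $T$* if $v(D_n)\to v$ for every approximating sequence whose rows are supported in the corresponding sets $T(p)$. Theorems 3.4 and 3.5 concern the smallest and the largest pattern, respectively.

A *selector* $\zeta$ picks a state $\zeta(p)\in T(p)$ for each row. Let $D[\epsilon,\zeta]$ be the dynamics with rows $(1-\epsilon)p+\epsilon\delta_{\zeta(p)}$.

**Lemma 6.2** *Let $\mathbb K$ be finite. Then $D$ is stable for $T$ if and only if $v(D[\epsilon,\zeta])\to v$ as $\epsilon\downarrow0$ for every selector $\zeta$. For the largest pattern, constant selectors suffice.*

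**Proof.** Necessity is clear. For sufficiency, fix $\epsilon\in(0,1)$. For large $n$, each row of $D'=D_n$ has the form $(1-\epsilon)p+\epsilon\tilde p$, where $\tilde p$ is a p.m. on $T(p)$. Given $\lambda\ge0$, let $\zeta(p)$ maximize $u'_\lambda$ on $T(p)$. For the largest pattern this selector can be taken constant. Lemma 4.2 with $\eta=0$ gives $v(D[\epsilon,\zeta])\ge\gamma'u'_\lambda$. By (4.5),

$$\limsup_nv(D_n)\le\max_\zeta v(D[\epsilon,\zeta]).$$

Let $\epsilon\downarrow0$, and recall that $\liminf_n v(D_n)\ge v$. ∎

**Corollary 6.3** *Let $\mathbb K$ be finite. The values converge to $v$ along every approximating sequence if and only if $v(\beta,\sigma)\to v$ as $\beta\uparrow\alpha$ and $\sigma\to\gamma$ jointly.*

**Proof.** Necessity follows from (3.2). For the constant selector $z$, equation (3.1) gives $v(D[\epsilon,z])=v(\beta,\sigma)$, where

$$\beta=(1-\epsilon)\alpha,\qquad\sigma=\frac{(1-\alpha)(1-\epsilon)\gamma+\epsilon\delta_z}{1-\beta}.$$

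Sufficiency now follows from Lemma 6.2. ∎

Unless P = NP, no efficiently checkable criterion covers all the intermediate patterns.

**Theorem 6.4** *For consistent finite models with rational data, stability is decidable in polynomial time for the smallest pattern and for the largest pattern. If the pattern is part of the input, deciding stability is coNP-complete.*

**Proof.** *The smallest pattern.* We run the scheme in the proof of Theorem 3.4 and compare $v_B$ with $v$. By (4.3) and (4.4), the cone $N(S_{B_{j-1}})$ is generated by the $\lambda$-components of the following polytope, in which $u$ is a function on $X_{B_{j-1}}$:

$$\lambda\ge0,\quad\|\lambda\|_1\le1,\quad\|u\|_\infty\le\max_i\|c^i-k^i\|_\infty,\quad\gamma u\ge0,\quad u\le(1-\alpha)\lambda\cdot d+\alpha Qu\ \text{ on }B_{j-1}.$$

Maximize $\pm e\cdot\lambda$ over it, for each $e$ in a basis of $L_{j-1}^\perp$. This either certifies termination or gives a vertex whose $\lambda$-component can serve as $\lambda_j$. The polytope involves only the input data, so its vertices have polynomial size, uniformly in $j$. The function $u_j$ is found by linear programming. The set $C_j^\circ$ is found by repeatedly deleting the pairs that can lead to a state with no remaining action. At most $q$ multipliers are needed.

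*The largest pattern, and membership in coNP.* By Lemma 6.2 it suffices to compute $\lim_{\epsilon\downarrow0}v(D[\epsilon,\zeta])$ in polynomial time for a given $\zeta$. This is an asymptotic linear program in the sense of [11].

With slack variables, the program has full row rank and data affine in $\epsilon$. Border its matrix by the right-hand side and the objective. Every minor is a polynomial in $\epsilon$ whose degree and coefficient size are polynomially bounded. By Cauchy's root bound, we can write down a rational $\epsilon_0\in(0,1)$ of polynomial size such that each minor has constant sign on $(0,\epsilon_0]$.

Feasibility of the program, and optimality of a given basis, therefore do not change on that interval. Solve the program at $\epsilon_0$. If it is infeasible, the limit is $+\infty$. Otherwise an optimal basis expresses the value as a ratio of two minors. These are computed by interpolation, and the limit is read off.

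*Hardness.* Take a formula in conjunctive normal form with $m$ variables, and identify its literals with the vectors $\pm e_1,\dots,\pm e_m\in\mathbb R^m$. The states are $x^*$, $o$ and the literals, and $\gamma=\delta_{x^*}$. All states other than $x^*$ are absorbing and have one action. At $x^*$ there is one action for each clause $C$. It leads to $o$, and its pattern set is $\{o\}\cup C$. All other rows have the smallest pattern set.

Let $f(\ell)=\ell$ at each literal $\ell$, and $f=0$ at $x^*$ and $o$. Put $d=(f,-f)$ and $c^0=0$. Then $v=0$, and a dynamics respecting the pattern is consistent exactly when $0$ is in the convex hull of the vectors

$$w_C:=\sum_{\ell\in C}Q'(\ell|x^*,C)\,\ell.$$

If $\xi\in\{-1,1\}^m$ satisfies the formula, let each clause lead with probability $\epsilon$ to one of its true literals. Then $\xi\cdot w_C>0$ for all $C$, so the dynamics is inconsistent for every $\epsilon>0$. Conversely, if some dynamics respecting the pattern is inconsistent, separation gives $\xi\in\mathbb R^m$ with $\xi\cdot w_C>0$ for all $C$. Each clause then contains a literal $\ell$ with $\xi\cdot\ell>0$, so the formula is satisfiable. Hence $D$ is stable if and only if the formula is unsatisfiable. ∎
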